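# The Optimal Trade-off Between Smoothness and Cost Queries in One-dimensional Reductions of Discounted Infinite Horizon Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiatsupaibul, Smith and Zabinsky reduced a deterministic discounted infinite horizon problem, with $p$ decisions per period and effective discount factor $\beta$, to minimizing a function on an interval with Hölder exponent $\min\{\log_{p+1}(1/\beta),1\}$. We raise the exponent to $\log_p(1/\beta)$, with no cap at one and with any prescribed Hölder constant. The new objective has the optimal cost as its minimum, and its minimizers correspond one-to-one to the optimal strategies, although it may change the values of other strategies. Evaluating it to accuracy $\varepsilon$ still takes $O(\log(1/\varepsilon))$ queries of period costs. When all strategies are feasible, any larger exponent requires a power of $1/\varepsilon$ queries. More generally, for every known closed feasible set, every exponent and every sufficiently small prescribed $\varepsilon$, we determine the least worst-case number of queries per evaluation up to a constant factor.

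**Keywords** Infinite horizon optimization · Global optimization · Hölder continuous functions · Branch and bound · Query complexity

## 1 Introduction

A planner with no natural terminal date must compare infinite sequences of decisions while reading only finitely many costs. The classical remedy is to solve truncated problems until the first decision settles [2]. Optimistic planning instead explores the decision tree selectively [3,5]. Kiatsupaibul, Smith and Zabinsky [7] proposed a third route, which is to encode each strategy as a real number and apply univariate global optimization. A related encoding appears in [9]. The worth of such a reduction depends on two quantities. The smoothness of the objective governs how many evaluations are needed, and the amount of cost data read in one evaluation governs their price.

The main result of [7] gives the Hölder exponent $\min\{\log_{p+1}(1/\beta),1\}$, where $p$ is the number of decisions per period and discounted period costs decay like $\beta^n$. Later work in metric geometry implies more. Balka and Keleti [1, Corollary 1.15] show that a compact metric space of upper box dimension below $1/\alpha$ is an $\alpha$-Hölder image of a compact subset of $[0,1]$. Applied to the strategy space and combined with McShane's extension theorem [8], this gives every exponent $\alpha\le1$ strictly below
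$$\alpha^*=\log_p(1/\beta).$$
They also observe that such parametrizations fail at the critical exponent for the Cantor set [1, Remark 3.5]. So a better encoding alone cannot reach $\alpha^*$.

In this paper we reach $\alpha^*$, also when it exceeds one, with evaluations of the same order of cost as in [7]. We then find the order of the evaluation cost for every other exponent and every closed feasible set. The idea is that two nearby codes with very different costs certify that the more expensive one is not optimal, so its value need not be kept. A branch and bound procedure that compares only neighboring intervals removes these conflicts, and it can be run at a single point.

Several ingredients are borrowed. Our bounds on partial strategies are the usual ones in planning [5,7], and our interpolation is an elementary case of Whitney's extension [11]. The lower bound hides a perturbation in the manner of [3,10], and the encoding for constrained problems uses an area argument familiar from list scheduling [4]. Enforcing regularity through a few lookups is also the purpose of local Lipschitz filters [6], which are not required to preserve minima.

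## 2 Mathematical Model

We use the model of [7]. Let $p\ge2$, and give $\mathcal S=\{0,\dots,p-1\}^{\mathbb N}$ the product topology and the lexicographic order. The feasible strategies form a nonempty closed set $S\subseteq\mathcal S$. With interest rate $r>0$, the total discounted cost of $s\in S$ is
$$\tilde c(s)=\sum_{n=1}^\infty\frac{c(s,n)}{(1+r)^n}.$$
Throughout, a *cost function* $c$ is one that satisfies two assumptions.

1. The cost $c(s,n)$ is determined by $s_1,\dots,s_n$.
2. We have $|c(s,n)|\le B(1+\gamma)^n$, where $B>0$ and $-1<\gamma<r$ are given.

Put $\beta=(1+\gamma)/(1+r)\in(0,1)$. The infinite horizon problem is

**Program 1**
$$\min\ \tilde c(s)\quad\text{s.t. } s\in S.$$

Since $\tilde c$ is continuous and $S$ is compact, the minimum $c^*$ is attained on a nonempty set $S^*$.

A *node* is a finite prefix of a feasible strategy. Let $V_n$ be the set of nodes of length $n$, let $N_n=|V_n|$, and let $[v]$ be the set of feasible strategies beginning with $v$. For $v\in V_n$ with $n\ge1$, write $a(v)=c(s,n)/(1+r)^n$, where $s\in[v]$. A cost function is then an arbitrary choice of numbers $a(v)$ with $|a(v)|\le B\beta^{|v|}$. A *query* reveals one of them. The set $S$ and the parameters are known, and only queries are counted.

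For $\alpha>0$ let $m=\lceil\alpha\rceil-1$. We write $[f]_\alpha\le M$ if $f:[0,1]\to\mathbb R$ is $m$ times differentiable and
$$|f^{(m)}(y)-f^{(m)}(z)|\le M|y-z|^{\alpha-m}\quad\text{for all }y,z\in[0,1].$$
For $\alpha\le1$ this is the ordinary Hölder condition. The target problem is

**Program 2**
$$\min\ f(y)\quad\text{s.t. } y\in[0,1].$$

An *$(\alpha,M)$-reduction* assigns to each cost function $c$ an objective $f_c$ with $[f_c]_\alpha\le M$ and $\min f_c=c^*$. An *encoding* is a continuous, strictly increasing map $x:S\to[0,1]$. A reduction is *faithful* if one encoding, independent of $c$, satisfies $\operatorname{argmin}f_c=x(S^*)$ for every $c$.

Smoothness means little unless $f_c$ can be evaluated, as the choice $f_c\equiv c^*$ shows. To *evaluate at precision $T\in\mathbb N$* is to return $f_c(y)$ within $B\beta^T$, given $y$ and query access to $c$. The objective of [7] interpolates the costs of at most two strategies, so $O(T)$ queries evaluate it. Define
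$$\Lambda_T=\sum_{k=1}^T N_k\beta^{k/\alpha},\qquad W_T=T+\Lambda_T.$$
Since $N_{k+1}\le pN_k$, we have
$$W_{T+1}\le(p+1)W_T.\tag{1}$$

**Theorem 1** *Let $\alpha,M>0$, and let $S\subseteq\mathcal S$ be nonempty and closed. The following hold, with implied constants depending only on $p,\beta,\alpha$ and $M/B$.*

*(a) There is an explicit faithful $(\alpha,M)$-reduction that can be evaluated deterministically at every precision $T$ with*
$$O\Big(T+\sum_{k=1}^T p^k\beta^{k/\alpha}\Big)$$
*queries. For $\alpha=\alpha^*$ this is $O(T)$.*

*(b) For each $T$, some faithful $(\alpha,M)$-reduction can be evaluated deterministically at precision $T$ with $O(W_T)$ queries. A single faithful $(\alpha,M)$-reduction achieves $O(W_T\log^2(2W_T))$ for all $T$.*

*(c) For $T\ge T_0(\alpha,\beta)$, evaluating any $(\alpha,M)$-reduction at precision $T$ takes $\Omega(W_T)$ queries in the worst case. The reduction need not be faithful. The bound also holds for the expected number of queries of a randomized algorithm that succeeds with probability at least $2/3$ on each input.*

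When $S=\mathcal S$, parts (a) and (c) match. With $\varepsilon=\beta^T$, the optimal number of queries is then
$$\Theta(\log(1/\varepsilon))\ \text{ if }\alpha\le\alpha^*,\qquad \Theta\big(\varepsilon^{-(1/\alpha^*-1/\alpha)}\big)\ \text{ if }\alpha>\alpha^*.$$
Because $M$ is arbitrary, our use of $[0,1]$ in place of the interval of [7] does not affect the comparison.

## 3 Construction of a Smooth Global Optimization Problem with the Same Optimal Solutions

We build a faithful $(\alpha,M)$-reduction from an arbitrary encoding $x$. The choice of $x$ affects only the number of queries and is made in Section 4.

Define
$$\psi(t)=\frac{\int_0^t\tau^m(1-\tau)^m\,d\tau}{\int_0^1\tau^m(1-\tau)^m\,d\tau},\qquad A=\max_{[0,1]}|\psi^{(m+1)}|.$$
This polynomial increases from $0$ to $1$ on $[0,1]$, and its derivatives of orders $1,\dots,m$ vanish at both ends. Set
$$\rho=\frac{M}{2^{\alpha+1}(A+1)},\qquad \rho_j=\rho\,2^{-j\alpha},\qquad R_n=\frac{B\beta^{n+1}}{1-\beta}.$$
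For $j\ge0$, let $n_j$ be the least $n\ge0$ with $2R_n<\rho_j$. The sequence $n_j$ is nondecreasing and unbounded.

For $v\in V_n$, let $\underline c(v)$ be the discounted cost of its $n$ periods minus $R_n$. Then $\underline c$ does not decrease when a node is extended, and
$$\underline c(v)\le\tilde c(s)<\underline c(v)+\rho_j\quad\text{for } v\in V_{n_j},\ s\in[v].\tag{2}$$
The *cell* $I_v$ is the smallest closed interval containing $x([v])$. Cells of distinct nodes in $V_n$ are disjoint. Their maximal length tends to zero as $n\to\infty$, by uniform continuity of $x$.

Let $\mathcal D_j$ consist of the closed dyadic subintervals of $[0,1]$ of length $2^{-j}$, which we say have *generation* $j$. For $J\in\mathcal D_j$ with parent $\hat J$, define a local lower bound and a local incumbent value by
$$\ell(J)=\min\{\underline c(v):v\in V_{n_j},\ I_v\cap J\ne\emptyset\},\tag{3}$$
$$u(J)=\min\Big\{u(\hat J),\ \min_{J'\in\mathcal D_j,\ J'\cap J\neq\emptyset}\ell(J')+\rho_j\Big\}.\tag{4}$$
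Here $\min\emptyset=+\infty$, and $u(\hat J)$ is omitted when $j=0$. Every $u(J)$ is finite, because $\ell([0,1])$ is finite. Call $J$ *live* if $\ell(J)\le u(J)$, and in that case call $[\ell(J),u(J)]$ its *bracket*.

**Lemma 1** *The dyadic intervals have the following properties.*

*(i) If $J'\subseteq J$ and $J'$ is live, then $J$ is live and its bracket contains that of $J'$.*

*(ii) If live intervals $J,J'\in\mathcal D_j$ intersect, any number in the bracket of $J$ is within $\rho_j$ of any number in the bracket of $J'$.*

*(iii) For every $J$, we have $u(J)>c^*$.*

*(iv) Every $J$ that meets $x(S^*)$ is live. In particular $[0,1]$ is live.*

*Proof* A node that competes in (3) for a child of $J$ has a prefix that competes for $J$. Hence $\ell$ does not decrease from parent to child, while $u$ does not increase by (4). This gives (i). For (ii), equation (4) gives $u(J)\le\ell(J')+\rho_j$ and $u(J')\le\ell(J)+\rho_j$. Each $u(J)$ equals $\underline c(w)+\rho_i$ for some $i$ and some $w\in V_{n_i}$, so (2) gives (iii). Finally, if $s\in S^*$ and $x(s)\in J$, then $\ell(J)\le\tilde c(s)=c^*<u(J)$. □

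Call an interval *pruned* if it is not live but its parent is. By Lemma 1(i), no pruned interval contains another, so their interiors are disjoint. Interiors are taken in $\mathbb R$. Let $E$ be $[0,1]$ with these interiors removed. It is compact and contains $0$, $1$ and the endpoints of all pruned intervals.

For $y\in[0,1]$, let $d(y)\le\infty$ be the supremum of the generations of the live intervals containing $y$. If $y$ is interior to a pruned interval, that interval has generation $d(y)+1$.

For each $y\in E$ we select nested live intervals $J_j(y)\in\mathcal D_j$ containing $y$, one for each integer $0\le j\le d(y)$. If $d(y)<\infty$, take the leftmost live interval of generation $d(y)$ containing $y$, together with its ancestors. If $d(y)=\infty$, take any infinite chain of live intervals containing $y$. Such a chain exists by Lemma 1(i), since the dyadic intervals containing $y$ lie on at most two chains. Define
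$$g(y)=\inf_j u(J_j(y)),\qquad y\in E.$$
Since the brackets are nested,
$$g(y)\text{ lies in the bracket of every }J_j(y).\tag{5}$$

The next theorem shows that $g$ retains the solutions of Program 1.

**Theorem 2** *The minimum of $g$ over $E$ is $c^*$, and it is attained exactly on $x(S^*)$.*

*Proof* If $d(y)<\infty$, then $g(y)>c^*$ by Lemma 1(iii). Suppose $d(y)=\infty$. Choose $v_j$ attaining (3) for $J_j(y)$, and choose $s^j\in[v_j]$. Then $x(s^j)\to y$, because the cells shrink, and $|\tilde c(s^j)-g(y)|\le\rho_j$ by (2), (4) and (5). A subsequence of $(s^j)$ converges to some $s\in S$. Hence $y=x(s)$ and $g(y)=\tilde c(s)$.

Thus $g\ge c^*$, with equality possible only on $x(S^*)$. Conversely, if $s\in S^*$, Lemma 1(iv) gives $x(s)\in E$ and $d(x(s))=\infty$. Since $x$ is one-to-one, $g(x(s))=\tilde c(s)=c^*$. □

Pruning also forces a Hölder inequality on $E$, whether or not $\alpha\le1$.

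**Theorem 3** *For all $y,z\in E$, we have $|g(y)-g(z)|\le2^\alpha\rho\,|y-z|^\alpha$.*

*Proof* We first show that
$$|y-z|\ge2^{-d(y)-1}\quad\text{if } y,z\in E,\ y\ne z,\ d(y)<\infty.\tag{6}$$
The intervals of generation $d(y)+1$ containing $y$ are not live. Each lies in a pruned interval, so its interior misses $E$. Therefore $y$ is an endpoint of each of them. Their interiors cover all other points of $[0,1]$ at distance less than $2^{-d(y)-1}$ from $y$, which proves (6).

Now let $y\ne z$, and take the least $j\ge0$ with $|y-z|\ge2^{-j-1}$. If $j\ge1$, then $|y-z|<2^{-j}$. So (6) gives $d(y),d(z)\ge j$, and $J_j(y)$ intersects $J_j(z)$. The same conclusions are trivial for $j=0$. By (5) and Lemma 1(ii),
$$|g(y)-g(z)|\le\rho_j\le2^\alpha\rho\,|y-z|^\alpha.\qquad\square$$

To complete the construction, put $f=g$ on $E$, and on each component $(y_1,y_2)$ of $[0,1]\setminus E$ put
$$f(y)=g(y_1)+\big(g(y_2)-g(y_1)\big)\,\psi\Big(\frac{y-y_1}{y_2-y_1}\Big).\tag{7}$$
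For $\alpha\le1$ this is the piecewise linear extension used in [7].

**Theorem 4** *Let $E\subseteq[0,1]$ be any compact set containing $0$ and $1$, and let $g:E\to\mathbb R$ satisfy $|g(y)-g(z)|\le K|y-z|^\alpha$. Then the extension (7) satisfies $[f]_\alpha\le2(A+1)K$.*

*Proof* The argument is given in the Appendix. □

Theorems 3 and 4 give $[f]_\alpha\le M$. By Lemma 1(iv), neither endpoint of a pruned interval belongs to $x(S^*)$. By Theorem 2 and (7), $f>c^*$ throughout such an interval. Therefore
$$\min f=c^*,\qquad\operatorname{argmin}f=x(S^*),$$
and $c\mapsto f$ is a faithful $(\alpha,M)$-reduction.

## 4 An Algorithm for Evaluating the Objective and the Choice of Encoding

The definitions (3) and (4) compare only neighboring intervals, so $f$ can be evaluated locally. Fix $j\ge0$. For $z\in[0,1]$, let $\hat g(z)=u(J)$, where $J$ is the leftmost live interval of generation $\min\{d(z),j\}$ containing $z$. This value is found by computing $\ell$ and $u$ on the intervals of generation at most $j$ that contain $z$.

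**Algorithm 1** Local Evaluation of the Objective

**Require:** A point $y\in[0,1]$ and a generation $j$. Answers to queries are stored and reused.

1. Compute $\ell$ and $u$ on the dyadic intervals of generation at most $j$ containing $y$.
2. If $y$ is interior to a pruned interval $[y_1,y_2]$ of generation at most $j$, return (7) with $\hat g$ in place of $g$.
3. Otherwise return $\hat g(y)$.

The number of queries depends on how many cells crowd around a point. Define
$$\lambda=2\Big(\frac{2B}{(1-\beta)\rho}\Big)^{1/\alpha},\qquad L_T(x)=\max_{z\in[0,1]}\#\big\{v:1\le|v|\le T,\ \operatorname{dist}(z,I_v)\le\lambda\beta^{|v|/\alpha}\big\}.$$

**Proposition 1** *Algorithm 1 returns $f(y)$ within $\rho_j$ and makes at most $3L_{n_j}(x)$ queries. Consequently $f$ can be evaluated at precision $T$ with at most $3L_{T+k_1}(x)$ queries, where the integer $k_1\ge0$ depends only on $\alpha,\beta$ and $M/B$.*

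*Proof* By (5) and Lemma 1(ii),
$$|g(z)-u(J)|\le\rho_j\quad\text{if }J\in\mathcal D_j\text{ is live and }z\in E\cap J.\tag{8}$$
If $z\in E$ and $d(z)<j$, then $\hat g(z)=g(z)$. Hence $|\hat g-g|\le\rho_j$ on $E$. This proves the error bound in Step 2, and in Step 3 when $y\in E$. In the remaining case, $y$ is interior to a pruned interval of generation greater than $j$. That interval lies in the live $J\in\mathcal D_j$ defining $\hat g(y)$. So (8) applies to both of its endpoints, and hence to the convex combination $f(y)$.

The algorithm works at no more than three points $z\in\{y,y_1,y_2\}$. At each, it needs $\ell(J')$ only for intervals $J'\in\mathcal D_i$ with $i\le j$ and $J'\subseteq[z-2^{1-i},z+2^{1-i}]$. This requires $a(v)$ only for nodes of length $1\le k\le n_i$ whose cells meet $J'$. Minimality of $n_i$ gives $2R_{k-1}\ge\rho_i$, which is equivalent to $2^{1-i}\le\lambda\beta^{k/\alpha}$. So at most $L_{n_j}(x)$ nodes are queried for each $z$.

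Finally, take the least $j$ with $\rho_j\le B\beta^T$. Then $\rho_j\ge\min\{\rho/B,2^{-\alpha}\}B\beta^T$, so $n_j\le T+k_1$ for a suitable $k_1$. □

*Proof of Theorem 1(a)* We average the base $p$ expansion with the base $p+1$ expansion of [7]:
$$x_0(s)=\frac12\sum_{n=1}^\infty s_n\big(p^{-n}+(p+1)^{-n}\big).$$
The first expansion is nondecreasing in $s$ and the second is strictly increasing, so $x_0$ is an encoding. For $v\in V_k$, let $e_v$ be the value of this formula at $v$ followed by zeros. Then $I_v\subseteq[e_v,e_v+p^{-k}]$, and the points $e_v$, $v\in V_k$, are at least $p^{-k}/2$ apart. At most $3+4\lambda p^k\beta^{k/\alpha}$ of these cells come within $\lambda\beta^{k/\alpha}$ of a given point. Thus
$$L_T(x_0)\le3T+4\lambda\sum_{k=1}^Tp^k\beta^{k/\alpha}.$$
Apply Proposition 1, and use (1) for the full tree $\mathcal S$ to absorb $k_1$. □

When $S$ is a proper subset of $\mathcal S$, the encoding $x_0$ wastes room on infeasible strategies. The next lemma spreads out the feasible cells.

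**Lemma 2** *Let $T\ge1$ and $0<\theta\le1$. There is a nondecreasing $\phi_{T,\theta}:S\to[0,1]$, depending only on the first $T$ decisions, with the following property. Every encoding $x$ for which $x-\theta\phi_{T,\theta}$ is nondecreasing satisfies*
$$L_T(x)\le3T+4\lambda\Lambda_T/\theta.$$

*Proof* All nodes in this proof have length between $1$ and $T$. Put
$$h_v=2\lambda\beta^{|v|/\alpha}/\theta,\qquad H=\sum_vh_v=2\lambda\Lambda_T/\theta.$$
List $V_T$ as $w_1<\dots<w_N$, and let $i(v)$ be the largest $i$ such that $v$ is a prefix of $w_i$. Set $t_1=0$. Given $t_1,\dots,t_i$, let $t_{i+1}$ be the least $t\ge t_i$ that lies in at most $H$ of the intervals
$$[t_{i(v)},\,t_{i(v)}+h_v),\qquad i(v)\le i,\tag{9}$$
counted with one interval per node. It exists because the covering count is a right-continuous step function that eventually vanishes. Every point of $[0,t_N)$ is covered more than $H$ times by intervals of total length at most $H$. Hence $t_N\le1$. Define $\phi^+=t_i$ on $[w_i]$.

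Suppose $x-\theta\phi^+/2$ is nondecreasing. Fix $z$, and consider the nodes with
$$0<z-\max I_v\le\lambda\beta^{|v|/\alpha}.\tag{10}$$
If there are any, choose one, $v'$, for which $i=i(v')$ is largest. At most $T$ nodes have $i(v)=i$. For every $v$, the point $\max I_v$ is the code of a strategy in $[w_{i(v)}]$. So if $v$ satisfies (10) and $i(v)<i$, then
$$\frac\theta2\,(t_i-t_{i(v)})\le\max I_{v'}-\max I_v<z-\max I_v\le\frac\theta2\,h_v.$$
Thus the interval (9) of $v$ contains $t_i$. By the choice of $t_i$, there are at most $H$ such nodes. In total, at most $H+T$ nodes satisfy (10).

Repeat the construction with the order of $S$ reversed, and apply the same argument to $1-x$. This gives a nonincreasing $\phi^-:S\to[0,1]$. If $x+\theta\phi^-/2$ is nondecreasing, the bound $H+T$ also holds for the nearby cells lying to the right of $z$.

Take $\phi_{T,\theta}=(\phi^++1-\phi^-)/2$. Both monotonicity conditions follow when $x-\theta\phi_{T,\theta}$ is nondecreasing. At most $T$ cells contain $z$, so $L_T(x)\le2(H+T)+T$. □

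*Proof of Theorem 1(b)* For a prescribed $T$, use the encoding $x=\frac12x_0+\frac12\phi_{T+k_1,1/2}$. Lemma 2, Proposition 1 and (1) give $O(W_T)$ queries.

For the second assertion, consider the integers $i\ge1$ with $2^i\ge W_1$. Let $T_i$ be the largest $T$ with $W_T\le2^i$, put $\theta_i=1/(2i(i+1))$, and set
$$x=\tfrac12x_0+\sum_i\theta_i\,\phi_{T_i,\theta_i}.$$
The terms are continuous and nondecreasing, and $\sum_i\theta_i\le1/2$. So $x$ is an encoding to which Lemma 2 applies for every $i$. Given $T$, take $i=\lceil\log_2W_T\rceil$. Then $T\le T_i$, and
$$L_T(x)\le3T_i+4\lambda\Lambda_{T_i}/\theta_i=O(2^ii^2)=O\big(W_T\log^2(2W_T)\big).$$
Proposition 1 and (1) finish the proof. □

*Example 1* The numerical instance in [7] has $p=2$ and $\beta=6/11$, and the exponent obtained there is about $0.552$. Theorem 1(a) gives $\log_2(11/6)\approx0.874$ with $O(T)$ queries. The number of grid points that guarantees the minimum value within $\varepsilon$ falls from order about $\varepsilon^{-1.81}$ to order about $\varepsilon^{-1.14}$.

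Now read $0$ as keeping a machine and $1$ as replacing it, and forbid two consecutive keep decisions. Then $N_k$ is a Fibonacci number, so $N_k=O(\varphi^k)$ with $\varphi=(1+\sqrt5)/2$. For $\alpha=\log_\varphi(11/6)\approx1.26$ we have $W_T=O(T)$. Theorem 1(b) gives a continuously differentiable objective that can be evaluated at every precision with $O(T\log^2(2T))$ queries.

## 5 A Matching Lower Bound for All Reductions

A saving at one node must change a smooth objective on a set of substantial measure. At each point of that set, an evaluation must inspect the node. We add up these obligations over the tree.

*Proof of Theorem 1(c)* Let $\varepsilon=B\beta^T$, and let $f_0$ be the objective assigned to the zero cost function, so that $\min f_0=0$. Let $Q$ be the supremum over $y$ of the expected number of queries on input $y$ with zero costs. We use the following observation.

(∗) *If $|f_c(y)-f_0(y)|>2\varepsilon$, then on input $y$ with zero costs, the algorithm queries a node where $c$ is nonzero with probability at least $1/3$.*

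To see this, run the algorithm on both cost functions with the same random choices. Both outputs are correct with probability at least $1/3$. In that event they differ, so such a node was queried.

Put $D=(m+1)(2m+2)^m$, and let $k_0$ be the least integer with $4D\beta^{k_0}<1$. Let $T\ge T_0=k_0+1$. For $1\le k\le T-k_0$ we have
$$4D\varepsilon<B\beta^k.\tag{11}$$

First, give every node in $V_k$ the cost $a(v)=B\beta^k$, and all other nodes cost zero. The resulting objective is at least $B\beta^k>2\varepsilon$ everywhere. Apply (∗) at one fixed minimizer of $f_0$ and sum over $k$. This gives
$$3Q\ge T-k_0.\tag{12}$$

Next, for $v\in V_k$, let $f_v$ be the objective for the costs that equal $-B\beta^k$ at $v$ and zero elsewhere. Put $G=f_0-f_v$ and $U_v=\{y:|G(y)|>2\varepsilon\}$. Then $[G]_\alpha\le2M$, and $G(y_0)\ge B\beta^k$ at a minimizer $y_0$ of $f_v$. Set
$$\eta=\min\{1,(B/(4DM))^{1/\alpha}\},\qquad h=\eta\beta^{k/\alpha}.$$
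We claim that $U_v$ has Lebesgue measure at least $h/2$.

Suppose not, and take a closed interval $\Gamma\subseteq[0,1]$ of length $h$ containing $y_0$. The compact set $\Gamma\setminus U_v$ has measure greater than $h/2$. Choosing points greedily from the left, we find $m+1$ points in it at mutual distances at least $h/(2m+2)$. Let $P$ be the Taylor polynomial of $G$ of degree $m$ at $y_0$. On $\Gamma$ we have $|G-P|\le2Mh^\alpha$, so $|P|\le2\varepsilon+2Mh^\alpha$ at the chosen points. Each Lagrange basis polynomial for these points is bounded by $(2m+2)^m$ on $\Gamma$. By (11) and the choice of $h$,
$$B\beta^k\le G(y_0)=P(y_0)\le D(2\varepsilon+2Mh^\alpha)<B\beta^k.$$
This contradiction proves the claim.

By (∗), each $y$ belongs to at most $3Q$ of the sets $U_v$ with $1\le|v|\le T-k_0$. Integrating over $[0,1]$ gives
$$3Q\ge\frac\eta2\,\Lambda_{T-k_0}.\tag{13}$$
Inequalities (12), (13) and (1) yield $Q=\Omega(W_T)$. □

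## 6 Discussion

The objective in [7] reproduces the cost of every strategy. Ours is guaranteed to do so for the strategies with $d(x(s))=\infty$, which include all optimal ones. The next proposition shows that this concession is needed exactly from $\alpha^*$ onward. Its geometric content is that of [1, Theorem 3.4 and Remark 3.5]. We give a proof that covers our setting, including $\alpha>1$.

**Proposition 2** *Let $S=\mathcal S$. The following holds if and only if $\alpha<\alpha^*$: there are a continuous one-to-one $x:S\to[0,1]$ and a constant $M$ such that every cost function admits an $f_c$ with $[f_c]_\alpha\le M$ and $f_c\circ x=\tilde c$.*

*Proof* If $\alpha<\alpha^*$, put $b=\beta^{-1/\alpha}>p$ and $x(s)=\frac{b-1}{p-1}\sum_ns_nb^{-n}$. Two strategies that first differ in period $k$ have codes at least $\frac{b-p}{p-1}b^{-k}$ apart. Their costs differ by at most $2Bb^{-k\alpha}/(1-\beta)$. So Theorem 4 applies to $\tilde c\circ x^{-1}$ on $x(S)$.

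Conversely, suppose $x$ and $M$ exist for some $\alpha\ge\alpha^*$. Let $s,t$ first differ in period $k$. Put cost $B\beta^k$ on the prefix $v$ of $s$ of length $k$, and zero elsewhere. Then $f_c$ is constant on $x([v])$, which accumulates at $x(s)$. By Rolle's theorem and continuity, the derivatives of $f_c$ of orders $1,\dots,m$ vanish at $x(s)$. Taylor's formula gives $B\beta^k\le M|x(s)-x(t)|^\alpha$. With $\sigma=(1-1/p)(B/M)^{1/\alpha}$, and since $\beta^{1/\alpha}\ge1/p$, it follows that
$$|x(s)-x(t)|\ge\sigma\sum_{i\ge k}p^{-i}.$$
Choose one strategy through each node of $V_n$, and sort these strategies by their codes. For each $i\le n$, at least $p^i-1$ consecutive pairs differ within the first $i$ periods. Summing the distances of consecutive pairs gives $1\ge\sigma\sum_{i=1}^n(1-p^{-i})$, which is false for large $n$. □

Theorem 1 also identifies the critical exponent under constraints. Let $\kappa=\limsup_nN_n^{1/n}$. Then $W_T=e^{o(T)}$ exactly when $\kappa\beta^{1/\alpha}\le1$. So for $\kappa>1$, a reduction that can be evaluated with $e^{o(T)}$ queries exists if and only if $\alpha\le\log_\kappa(1/\beta)$. For $\kappa=1$, one exists for every $\alpha$.

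We have not determined the best factor in place of $\log^2(2W_T)$ when one reduction must serve all precisions for an arbitrary $S$. Our bounds also leave out the work of constructing the encoding from $S$. Finally, they concern reductions to Program 2, and we claim no improvement in worst-case rate over direct tree search [5].

## 7 Conclusion

Under the assumptions of [7], local pruning turns the infinite horizon problem into a one-dimensional problem with Hölder exponent $\log_p(1/\beta)$. The optimal value and the set of optimal strategies are preserved, and the order of the evaluation cost is unchanged. For a known closed feasible set and any exponent $\alpha$, the least worst-case number of cost queries at a prescribed large precision $T$ has order $T+\sum_{k\le T}N_k\beta^{k/\alpha}$.

## Appendix

*Proof of Theorem 4.* Call the components of $[0,1]\setminus E$ gaps. Put $G_0=f$. For $1\le i\le m$, put $G_i=f^{(i)}$ in the gaps and $G_i=0$ on $E$. By the endpoint conditions on $\psi$, on the closure of each gap $G_i$ equals the $i$th derivative of the polynomial (7). We estimate differences in three cases.

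Case 1: $y$ and $z$ lie in the closure of one gap, of length $h$. In the gap, $|f^{(m+1)}|\le AKh^{\alpha-m-1}$. Since $\alpha-m-1\le0$ and $|y-z|\le h$,
$$|G_m(y)-G_m(z)|\le AK|y-z|^{\alpha-m}.\tag{14}$$
If $e$ is an endpoint of the gap, repeated integration of (14) from $e$ gives
$$|G_i(y)-G_i(e)|\le AK|y-e|^{\alpha-i},\qquad0\le i\le m.\tag{15}$$

Case 2: $z\in E$ and $y$ is arbitrary. Let $e$ be the point of $E$ nearest to $y$ in the closed interval between $z$ and $y$. Either $e=y$ or (15) applies. Also $|G_0(e)-G_0(z)|\le K|e-z|^\alpha$, and $G_i(e)=G_i(z)=0$ for $i\ge1$. Hence
$$|G_i(y)-G_i(z)|\le(A+1)K|y-z|^{\alpha-i},\qquad0\le i\le m.\tag{16}$$
For $i<m$ the exponent $\alpha-i$ exceeds one, so $G_i'(z)=0=G_{i+1}(z)$. The identity $G_i'=G_{i+1}$ also holds in the gaps. Thus $f$ is $m$ times differentiable and $f^{(m)}=G_m$.

Case 3: $y<z$ are arbitrary. If $[y,z]$ misses $E$, then (14) applies. Otherwise choose $e\in E\cap[y,z]$ and apply (16) to the pairs $y,e$ and $z,e$. In either event,
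$$|f^{(m)}(y)-f^{(m)}(z)|\le2(A+1)K|y-z|^{\alpha-m}.\qquad\square$$
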